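# The Price of Implicit Factorisation in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) becomes much easier when a decision problem splits into $D$ sub-problems, one for each sub-action. Existing decomposed estimators must be given the state abstractions and sub-rewards, and they need the behaviour policy to split in the same way. We determine what is possible when the factorisation merely exists and only the total reward is logged. We introduce "anchored" importance sampling estimators, which are unbiased without any of these three requirements. For any compact set of full-support action distributions available to the behaviour policy, we prove that the minimax number of length-$T$ trajectories at fixed accuracy is $\max\{\kappa,e^{R}\}^{T+o(T)}$, and that anchored estimators attain this exponent. Here $\kappa$ measures overlap in a single factor and $R$ is a Rényi radius of the set. Revealing the abstractions leaves the base unchanged, while recording sub-rewards reduces it to $\kappa$. For binary sub-actions drawn independently given the state, with propensities in $[1/4,3/4]$, the base is $4^D$ with no factorisation, $D/3+O(1)$ with an implicit one, and $4$ with an explicit one.

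## 1. Introduction

Off-policy evaluation estimates the value of a new policy from data logged under an old one. When each action combines many sub-actions, such as doses of several drugs, the two policies rarely agree on the whole combination. Importance sampling (IS) can then require a number of trajectories exponential in $DT$, for $D$ sub-actions and horizon $T$.

Rebello et al. (2023) showed how to avoid this when each sub-action drives its own part of the state and earns its own part of the reward. Their decomposed estimators reweight each sub-reward separately. They also point out a gap. The Q-function decomposition of Tang et al. (2022) needs the factorisation only to *exist*, whereas their estimators need it *explicitly*. A clinical record, for example, reports a patient's outcome without dividing it among drugs. Moreover, a clinician chooses each drug after looking at the whole patient, so the behaviour policy need not factorise at all.

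In this paper, we find how much of the benefit survives when the factorisation is implicit. The deciding quantity is how strongly the behaviour policy's choice of one sub-action can respond to the rest of the state. Our contributions are the following:

- We construct unbiased estimators that use neither abstractions nor sub-rewards. Under the factorisation assumptions of Rebello et al., their variance is at most linear in $D$.
- We determine the exact exponential growth rate in $T$ of the minimax sample complexity, for every compact set of full-support logging distributions. The lower bound covers all estimators, biased or not.
- We show that, for conditionally independent sub-actions, missing sub-rewards force a sample size that grows by a factor of order $D$ *at every time step*. For binary sub-actions, the exponent starts to exceed the explicit one when propensities can move by order $D^{-1/2}$.

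## 2. Related Work

**Approaches to Off-Policy Evaluation.** Our estimators build on per-decision IS (Precup et al., 2000). Exponential dependence on the horizon is unavoidable in general (Li et al., 2015). For ordinary IS, the variance is governed by a Rényi divergence of order two (Metelli et al., 2018), and the sample size at fixed accuracy by the Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). Our weights are signed, and our formula optimises over the orders in between.

Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for particular partially observed problems with history-dependent logging. Jia et al. (2025) and Ren and Xie (2026) show that summing rewards over *time* has polynomial cost under joint state-action coverage. We study summing over *factors*, where joint coverage can be exponentially poor.

**Factored Actions in RL.** The closest work is Rebello et al. (2023), whose model comes from Tang et al. (2022). For a single step, the pseudoinverse estimator of Swaminathan et al. (2017) already handles additive rewards with unobserved summands (see also Vlassis et al., 2021). Our weights extend theirs to sequential problems. Hallak et al. (2015) estimate factored models over small observed variables. Zhan et al. (2024) obtain polynomial guarantees from realisable function classes and data that are independent across agents given a context. We know of no earlier minimax characterisation of the implicit problem.

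We borrow three further ideas. Anchors play a role similar to the numerators of stabilised weights (Robins et al., 2000). The lower bound hides random labels in a large state space, as in Wang et al. (2017) and Foster et al. (2022). It steers a posterior mean in the manner of the splitting lemma of Aumann and Maschler (1995).

## 3. Preliminaries

**Markov Decision Processes.** We consider finite MDPs with horizon $T$. The reward $r_t\in[-1,1]$ has conditional mean $r(s_t,a_t)$, and states may encode the time. The value of a policy is $V_\pi=\mathbb E_\pi\sum_{t=1}^T r_t$.

**Off-Policy Evaluation.** We observe $N$ independent trajectories $(s_t,a_t,r_t)_{t\le T}$ from a known behaviour policy $\pi_b$. The goal is to estimate $V_{\pi_e}$ for a known evaluation policy $\pi_e$.

**Factored Action Spaces in MDPs.** Let $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^D$. A superscript $d$ on a distribution over $\mathcal A$ denotes its marginal on $\mathcal A^d$.

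**Assumption 1** (Implicit Factorisation; Tang et al., 2022). There exist abstractions $z^d=\phi^d(s)$, sub-transitions $P^d$ and sub-rewards $r^d$, with $|r^d|\le1$, such that

$$\Pr\big(\phi(s_{t+1})=z'\mid s_t=s,a_t=a\big)=\prod_d P^d(z'^d\mid z^d,a^d),\tag{1}$$

$$r(s,a)=\sum_d r^d(z^d,a^d),\tag{2}$$

$$\pi_e(a\mid s)=\prod_d\pi_e^d(a^d\mid z^d).\tag{3}$$

**Assumption 2** (Full Support). $\pi_b(a\mid s)>0$ for all $s,a$.

As in the earlier work, a state may contain more than $\phi(s)=(z^1,\dots,z^D)$, and the initial distribution is arbitrary. We call $\pi_b$ *decentralised* if it also has the form (3). Rebello et al. assume this, and we do not.

A *signed distribution* is a real function on $\mathcal A$ that sums to one. For a signed distribution $Q$, a full-support distribution $p$ and $\alpha\in(1,2]$, put

$$\mathsf D_\alpha(Q\|p)=\frac1{\alpha-1}\log\sum_a p(a)\left|\frac{Q(a)}{p(a)}\right|^\alpha\ge0 .$$

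We write $k=\alpha/(\alpha-1)\in[2,\infty)$ for the conjugate exponent, and $\chi^2=e^{\mathsf D_2}-1$.

## 4. Method

Since only the total reward is observed, a single weight must be correct for every factor at once. We first reweight the behaviour policy to a reference policy under which no factor is influenced by the others. We then add one correction per factor.

**Definition 1** (Anchor). An anchor assigns to each state a signed distribution $Q(\cdot\mid s)$ whose $d$-th marginal $q^d(\cdot\mid s)$ depends on $s$ only through $z^d$, for every $d$.

Anchors can be chosen without knowing $\phi$. Any $Q$ with constant marginals is an anchor. So is $\pi_e$, and so is $\pi_b$ when it is decentralised.

**Definition 2** (Anchored IS). Let

$$\Delta^d(a\mid s)=\big(\pi_e^d(a^d\mid s)-q^d(a^d\mid s)\big)\prod_{d'\ne d}\pi_b^{d'}(a^{d'}\mid s).$$

Starting from $W_0=\rho_0^d=1$, define along each trajectory

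$$\rho_t^d=\rho_{t-1}^d\frac{\pi_e^d(a_t^d\mid s_t)}{\pi_b^d(a_t^d\mid s_t)},\qquad
W_t=\frac{W_{t-1}Q(a_t\mid s_t)+\sum_d\rho_{t-1}^d\Delta^d(a_t\mid s_t)}{\pi_b(a_t\mid s_t)}.\tag{4}$$

The anchored estimator is $\hat V=\frac1N\sum_{n=1}^N\sum_{t=1}^T W_t^{(n)}r_t^{(n)}$.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat V$ is unbiased for $V_{\pi_e}$ for every anchor.*

*Proof Sketch.* Seen from factor $d$, the corrections for the other factors vanish. The weight $\rho_{t-1}^d$ is continued by $\pi_e^d$, and the remainder $W_{t-1}-\rho^d_{t-1}$ is continued by $q^d$. The remainder is orthogonal to all functions of $z_t^d$, and $q^d$ is such a function. The full proof is in Appendix A.

**Theorem 2.** *Under the same assumptions, suppose that $\mathsf D_\alpha(Q\|\pi_b)$ and every $\mathsf D_\alpha(\pi_e^d\|\pi_b^d)$ are at most $\log\Lambda$ in every state. Let $B_d=\max_s\|\Delta^d/\pi_b\|_{L^\alpha(\pi_b(\cdot\mid s))}$ and $B=\sum_dB_d$. Then for all $t\le T$,*

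$$\|W_t\|_\alpha\le w:=\Lambda^{T/k}+BT\Lambda^{(T-1)/k}.$$

*Moreover, $|\hat V-V_{\pi_e}|\le\varepsilon$ with probability at least $2/3$ whenever $N\ge(12Tw/\varepsilon)^k$. If $\alpha=2$ and each $\pi_b(\cdot\mid s)$ is a product distribution, one may take $B=(\sum_dB_d^2)^{1/2}$.*

*Proof Sketch.* In (4), only the anchor ratios and the single-factor ratios compound over time. Each correction is paid for once. See Appendix B.

**Corollary 1.** *If $\pi_b$ is decentralised, the anchor $Q=\pi_b$ gives $W_t=1+\sum_d(\rho_t^d-1)$ and*

$$\mathbb V[\hat V]\le\frac{T^2}{N}\Big(1+\sum_d\mathbb V[\rho_T^d]\Big).$$

This is the pseudoinverse weight applied to whole sub-trajectories. Thus, in the setting of Rebello et al., a variance linear in $D$ requires neither abstractions nor sub-rewards. We now turn to general behaviour policies.

## 5. Minimax Setup

**Problem Class.** A *menu* is a nonempty compact set $\mathcal P$ of full-support distributions on $\mathcal A$. Its members may correlate the sub-actions. An *instance* is a finite MDP with two policies such that Assumption 1 holds and $\pi_b(\cdot\mid s)\in\mathcal P$ for every $s$. The number of states is unrestricted.

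**Sample Complexity.** We ask for the least $N$ at which some estimator has error at most $\varepsilon$, with probability at least $2/3$, on every instance. There are three levels of information:

- $N_{\rm imp}(T,\varepsilon)$: the estimator receives the trajectories and both policies.
- $N_{\rm abs}(T,\varepsilon)$: it also receives the abstractions $\phi^d$ and sub-transitions $P^d$.
- $N_{\rm exp}(T,\varepsilon)$: it further receives the values $r^d(z_t^d,a_t^d)$ along each trajectory.

Clearly $N_{\rm exp}\le N_{\rm abs}\le N_{\rm imp}$.

**Metrics.** The *single-factor overlap* of a menu is

$$\kappa=\max_{p\in\mathcal P}\ \max_{d,\ v\in\mathcal A^d}\ 1/p^d(v).$$

A family $(Q_p)_{p\in\mathcal P}$ of signed distributions is *matched* if its marginals $Q_p^d$ do not depend on $p$. The *radius* of the menu is

$$R=\inf_{1<\alpha\le2}R_\alpha,\qquad R_\alpha=\inf_{(Q_p)\text{ matched}}\ \sup_{p\in\mathcal P}\mathsf D_\alpha(Q_p\|p).\tag{5}$$

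It is the least cost of reweighting the menu so that no single factor can tell which member was used. It does not involve the evaluation policy.

## 6. Results

**Finding 1.** *Overlap and radius determine the horizon exponent exactly.*

**Theorem 3.** *For every menu and every fixed $\varepsilon>0$,*

$$\lim_{T\to\infty}\frac{\log N_{\rm imp}(T,\varepsilon)}T=\lim_{T\to\infty}\frac{\log N_{\rm abs}(T,\varepsilon)}T=\max\{\log\kappa,\ R\},$$

$$\lim_{T\to\infty}\frac{\log N_{\rm exp}(T,\varepsilon)}T=\log\kappa .$$

*Anchored estimators come arbitrarily close to the first exponent. The lower bound $R$ holds even if $\pi_e$ is any prescribed state-independent product distribution.*

*Proof Sketch.* A matched family is an anchor, so Theorem 2 gives the upper bound. For the lower bound, we hide a baseline reward of unknown sign. The behaviour policy reacts to a reading that has no effect on rewards but is correlated with which sub-action matters in the episode. This feedback drives the expected reward, given the logged history, towards zero while leaving $V_{\pi_e}$ unchanged.

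Convex duality shows that one step can contract any chosen moment of this signal by nearly $e^{-R}$. Bounded rewards force us to switch between moments as the signal varies in size, and one potential function controls all the switches. The full proof is in Appendix C.

Sub-rewards are therefore worth exactly $(R-\log\kappa)_+$ in the exponent. If all members of the menu have the same marginals, then $Q_p=p$ is matched and $R=0$. Correlation between sub-actions alone does not raise the exponent.

**Finding 2.** *With many factors, the base of the exponential is linear in their number.*

**Theorem 4.** *Let $\mathcal P_0$ be a menu on a finite set $\mathcal A_0$ with at least two members. Let $\mathcal P$ consist of all products of $D$ members of $\mathcal P_0$. Put $\chi=\min_q\max_{p\in\mathcal P_0}\chi^2(q\|p)>0$, where $q$ ranges over distributions on $\mathcal A_0$. There is $Z\ge1$, depending only on $\mathcal P_0$, such that the following hold.*

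*(a) We have*

$$\Big(\frac1{D\chi}+2e^{-D/(2Z^2)}\Big)^{-1}\le e^R\le e^{R_2}=1+D\chi .$$

*In particular, $e^R=D\chi+O(1)$ as $D\to\infty$.*

*(b) For all $D,T$ and $\varepsilon\le1/(8T|\mathcal A_0|Z^T)$,*

$$\frac{(D\chi)^T}{144\,\varepsilon^2}\le N_{\rm abs}(T,\varepsilon)\le N_{\rm imp}(T,\varepsilon)\le C(T,\mathcal P_0)\frac{D^T}{\varepsilon^2}.$$

*Proof Sketch.* The feedback cancels the signal up to the sampling error of $D$ independent sub-actions. Each step therefore shrinks the signal by a factor of order $\sqrt D$. See Appendix D.

Part (b) rules out every sample bound of the form $f(T)\operatorname{poly}(D,1/\varepsilon)$, although decomposed IS achieves such a bound when sub-rewards are recorded.

**Finding 3.** *Small changes in propensities are enough to make sub-rewards valuable.*

Take binary sub-actions with propensities in $[\frac12-\delta,\frac12+\delta]$, where $0<\delta\le\frac14$. Then $\kappa=2/(1-2\delta)$ and $\chi=4\delta^2/(1-4\delta^2)$. The implicit and explicit exponents are equal if $\delta\le1/(2\sqrt D)$, and they differ if $\delta\ge2/\sqrt D$ (Appendix D). For $\delta=1/4$ we obtain:

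| Structure available | Base of the sample complexity in $T$ |
|---|---|
| None (all of $\mathcal A$ treated as one factor) | $4^D$ |
| Implicit factorisation, with or without abstractions | $D/3+O(1)$ |
| Recorded sub-rewards | $4$ |

Orders below two are needed in (5). For $\delta=1/4$ and $D=10$, the uniform anchor with $\alpha\downarrow1$ gives $e^R\le(4/3)^5$. Both this number and $\kappa=4$ are smaller than $e^{R_2}=13/3$.

## 7. Conclusion

An implicit factorisation removes the exponential dependence of OPE on the number of sub-actions. For a given menu, it matches the horizon exponent of an explicit factorisation exactly when $R\le\log\kappa$. Beyond that threshold, no estimator closes the gap. Decentralising the behaviour policy or recording sub-rewards does close it.

These results assume a known behaviour policy and an exact factorisation, and they are worst-case over state spaces. In particular, the abstractions revealed in $N_{\rm abs}$ may take many values, and small known abstractions can permit faster model-based methods. The $o(T)$ term in the exponent depends on the menu and on $\varepsilon$. The exact exponent for rewards with overlapping groups of interacting sub-actions remains open.

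## Appendix A. Bias of the Anchored Estimators

Fix $d$. We show that for every $t$ and every function $f$,

$$\mathbb E_{\pi_b}[W_tf(z_t^d,a_t^d)]=\mathbb E_{\pi_b}[\rho_t^df(z_t^d,a_t^d)]=\mathbb E_{\pi_e}[f(z_t^d,a_t^d)].\tag{6}$$

The induction hypothesis is that, for every function $g$,

$$\mathbb E_{\pi_b}[W_{t-1}g(z_t^d)]=\mathbb E_{\pi_b}[\rho_{t-1}^dg(z_t^d)]=\mathbb E_{\pi_e}[g(z_t^d)].\tag{7}$$

This holds at $t=1$. Put $f_q(z)=\sum_vq^d(v\mid z)f(z,v)$, and define $f_e$ in the same way from $\pi_e^d$.

The $d$-th marginal of $\Delta^d$ is $\pi_e^d-q^d$. For $d'\neq d$, the $d$-th marginal of $\Delta^{d'}$ is zero, because $\pi_e^{d'}-q^{d'}$ sums to zero. Hence, given the history up to $s_t$, the conditional mean of $W_tf(z_t^d,a_t^d)$ is

$$(W_{t-1}-\rho_{t-1}^d)f_q(z_t^d)+\rho_{t-1}^df_e(z_t^d).$$

The conditional mean of $\rho_t^df(z_t^d,a_t^d)$ is the second term alone. Applying (7) to $f_q$ and $f_e$ gives (6). By (1), applying (6) to $f(z,v)=\sum_{z'}P^d(z'\mid z,v)g(z')$ gives (7) at time $t+1$.

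Finally, take $f=r^d$ in (6), sum over $d$ and $t$, and use (2). ∎

## Appendix B. Moment Guarantees for the Anchored Estimators

*Proof of Theorem 2.* Given the history up to $s_t$, the ratios $Q/\pi_b$ and $\pi_e^d/\pi_b^d$ have $L^\alpha$ norm at most $\Lambda^{1/k}$. Thus $\|\rho_t^d\|_\alpha\le\Lambda^{t/k}$, and Minkowski's inequality in (4) gives

$$\|W_t\|_\alpha\le\Lambda^{1/k}\|W_{t-1}\|_\alpha+B\Lambda^{(t-1)/k}.$$

In the product case, $\Delta^d/\pi_b=(\pi_e^d-q^d)/\pi_b^d$. These terms are conditionally independent and centred, which gives the smaller value of $B$ at $\alpha=2$. In either case, induction yields $\|W_t\|_\alpha\le\Lambda^{t/k}+Bt\Lambda^{(t-1)/k}\le w$.

For independent centred variables and $1\le\alpha\le2$, we have $\mathbb E|\sum_nX_n|^\alpha\le2\sum_n\mathbb E|X_n|^\alpha$ (von Bahr and Esseen, 1965). Each centred summand of $N\hat V$ has norm at most $2Tw$. Markov's inequality therefore gives

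$$\Pr(|\hat V-V_{\pi_e}|>\varepsilon)\le2N^{1-\alpha}(2Tw/\varepsilon)^\alpha,$$

which is at most $1/3$ when $N\ge(12Tw/\varepsilon)^k$. ∎

*Proof of Corollary 1.* With $Q=\pi_b$, equation (4) becomes $W_t=W_{t-1}+\sum_d(\rho_t^d-\rho_{t-1}^d)$. Conditional independence of the sub-actions gives $\mathbb E[\rho_t^d\rho_t^{d'}]=1$ for $d\ne d'$. Hence $\mathbb EW_t^2=1+\sum_d\mathbb V[\rho_t^d]$. This is nondecreasing in $t$ because each $\rho^d$ is a martingale. Now use $\|\sum_tW_tr_t\|_2\le T\|W_T\|_2$. ∎

## Appendix C. The Exact Exponent

### C.1 Upper Bounds

Fix $\eta>0$. Choose $\alpha$ and a matched family with $\sup_p\mathsf D_\alpha(Q_p\|p)\le R+\eta$. Then $Q(\cdot\mid s)=Q_{\pi_b(\cdot\mid s)}$ has constant marginals, so it is an anchor.

The single-factor ratios have mean one and lie in $[0,\kappa]$, so $\mathsf D_\alpha(\pi_e^d\|\pi_b^d)\le\log\kappa$. Since $\min_{p,a}p(a)>0$, the constant $B$ is bounded independently of $T$ and of the instance. Theorem 2 gives

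$$N_{\rm imp}=O\big(T^{2k}\max\{\kappa,e^{R+\eta}\}^T\big).$$

When sub-rewards are recorded, the decomposed estimate $\sum_{t,d}\rho_t^dr^d(z_t^d,a_t^d)$ is unbiased by (6). Its $L^2$ norm is at most $DT\kappa^{T/2}$, so Chebyshev's inequality gives $N_{\rm exp}=O(T^2\kappa^T)$.

### C.2 The Lower Bound from Overlap

This is the standard combination lock. Choose $p,d,v$ with $p^d(v)=1/\kappa$. Let $\pi_b\equiv p$, and let $\pi_e^d$ always play $v$. The state $s=z^d$ records the time and whether every earlier $d$-th sub-action was $v$. The other abstractions are trivial.

Let $L=\lfloor\varepsilon\rfloor+1\le T$ and $\theta\in\{\pm1\}$. Each of the last $L$ steps pays $\theta$ if all $d$-th sub-actions up to and including that step equal $v$. All other rewards are zero.

The value is $\theta L$, so an accurate estimator identifies $\theta$ with probability at least $2/3$. The two data laws must then be at total variation distance at least $1/3$. That distance is at most $N\kappa^{-(T-L+1)}$, so $N_{\rm exp}\ge\kappa^{T-L+1}/3$.

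It remains to prove the lower bound $R$ for $N_{\rm abs}$.

### C.3 The Dual Form of the Radius

A *split* consists of a finitely supported distribution $\mu$ on $\mathcal P$ and functions $G_p^d:\mathcal A^d\to\mathbb R$ such that

$$\sum_p\mu(p)G_p^d(v)=0\quad\text{for all }d,v.\tag{8}$$

We set $G_p^d=0$ outside the support of $\mu$. Write $G=\sum_dG_p^d(a^d)$, where $p\sim\mu$ and then $a\sim p$. Multiplying all the functions by one scalar gives another split. Let $\psi_k(y)=|1+y/k|^k$ and $\psi_\infty(y)=e^y$.

**Lemma 1.**

*(a) For every $\alpha\in(1,2]$, every split satisfies $\mathbb E|1+G|^k\ge e^{-R_\alpha}$.*

*(b) For every $\eta>0$ there is a finite collection of splits such that, for each $k\in[2,\infty)$, one of them satisfies $\mathbb E\psi_k(G)\le e^{-R}+\eta$.*

*Proof.* (a) For any matched family, (8) gives $\mathbb E\big[\frac{Q_p(a)}{p(a)}(1+G)\big]=1$. Hölder's inequality then gives $1\le\exp(\sup_p\mathsf D_\alpha(Q_p\|p))\,\mathbb E|1+G|^k$. Take the infimum over matched families.

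(b) Fix $k\in[2,\infty]$. Let $\mathcal H$ be the space of functions on $\mathcal A$ of the form $\sum_dg^d(a^d)$. For $g\in\mathcal H$, define

$$J(g)=\inf\sum_i\mu_i\,\mathbb E_{a\sim p_i}\psi_k(g_i(a)).$$

The infimum is over finite lists with probability weights $\mu_i$, members $p_i\in\mathcal P$ and functions $g_i\in\mathcal H$ such that $\sum_i\mu_ig_i=g$. The function $J$ is finite and nonnegative. It is convex because lists can be concatenated.

By convexity of $\psi_k$, entries with the same $p_i$ can be merged without increasing the sum. A fixed linear right inverse of the map $(g^d)_d\mapsto\sum_dg^d$ then turns any list with $g=0$ into a split. Hence $\lambda:=J(0)$ is the infimum of $\mathbb E\psi_k(G)$ over splits. We claim that $\lambda\le e^{-R}$, and we may assume $\lambda>0$.

Let $\nu$ be a subgradient of $J$ at $0$. For a constant $y>-2$, the map $g_i\mapsto y+(1+y/k)g_i$ is a bijection from lists for $0$ to lists for $y$, with the convention $1/\infty=0$. It multiplies the objective by $\psi_k(y)$. Thus $J(y)=\lambda\psi_k(y)$, and differentiating at $y=0$ gives $\nu(1)=\lambda$.

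The linear functional $q=\nu/\lambda$ on $\mathcal H$ therefore has $q(1)=1$. Since $\mathbb E_p\psi_k(g)\ge J(g)\ge\lambda+\nu(g)$,

$$\mathbb E_p\psi_k(g)\ge\lambda\quad\text{for all }p\in\mathcal P\text{ and all }g\in\mathcal H\text{ with }q(g)=0.\tag{9}$$

*Case $k<\infty$.* If $q(f)=1$, then (9) with $g=k(f-1)$ gives $\mathbb E_p|f|^k\ge\lambda$. By homogeneity, $|q(f)|\le\lambda^{-1/k}\|f\|_{L^k(p)}$ on $\mathcal H$. The Hahn–Banach theorem supplies $w_p$ with $\|w_p\|_{L^\alpha(p)}\le\lambda^{-1/k}$ and $\mathbb E_p[w_pf]=q(f)$ for all $f\in\mathcal H$. The family $Q_p=p\,w_p$ is matched, and

$$\mathsf D_\alpha(Q_p\|p)=k\log\|w_p\|_{L^\alpha(p)}\le-\log\lambda.$$

Hence $R\le-\log\lambda$.

*Case $k=\infty$.* Applying (9) to $g-q(g)$ and using the Gibbs variational formula gives

$$\inf_{g\in\mathcal H}\max_{Q}\big[\mathbb E_Qg-q(g)-\mathrm{KL}(Q\|p)\big]\ge\log\lambda,$$

where $Q$ ranges over probability distributions on $\mathcal A$. The objective is affine in $g$, and it is continuous and concave on the compact simplex. The minimax theorem (Sion, 1958) lets us exchange the two operations.

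A maximiser $Q_p$ must agree with $q$ on $\mathcal H$, since otherwise the infimum over $g$ is $-\infty$. So $(Q_p)$ is matched and $\mathrm{KL}(Q_p\|p)\le-\log\lambda$. As $\alpha\downarrow1$, $\mathsf D_\alpha(Q\|p)$ decreases to $\mathrm{KL}(Q\|p)$. By Dini's theorem the convergence is uniform over probability distributions $Q$ and $p\in\mathcal P$. Again $R\le-\log\lambda$, which proves the claim.

For a fixed split, $\mathbb E\psi_k(G)$ is continuous in $1/k\in[0,\frac12]$. By the claim, the sets on which it is below $e^{-R}+\eta$ form an open cover of this interval as the split varies. Take a finite subcover. ∎

### C.4 Embedding Splits in a Factored MDP

A *scheme* of length $H$ uses a finite subset of $\mathcal P$. To each history $h_{t-1}=(p_1,a_1,\dots,p_{t-1},a_{t-1})$ over this subset, with $t\le H$, it assigns a split $(\mu_t,G_t)$ supported on the subset. It has *step bound* $b$ if always $|G^d_{t,p}(v)|\le b$.

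Drawing $p_t\sim\mu_t$ and $a_t\sim p_t$ defines a law $\mathbb P_0$ on histories. Given $x>0$, put

$$F_0=x,\qquad F_t=F_{t-1}+\sum_dG_{t,p_t}^d(a_t^d).$$

**Lemma 2.** *Let $K=\sum_d|\mathcal A^d|$, $m=bHK$ and $L=T-H+1\ge1$. If $x\le m$ and $\varepsilon<Lx/(2m)$, then*

$$N_{\rm abs}(T,\varepsilon)\ge\frac{m^2}{9\,\mathbb E_0F_H^2}.$$

*This holds with $\pi_e$ any prescribed state-independent product distribution.*

*Proof.* For each $\theta\in\{\pm1\}$ we construct a random instance.

*Labels.* Give each context $i\in\{1,\dots,M\}$ an independent label, drawn as follows:

- For each $\sigma=\pm1$, the *inert* label $\sigma$ has probability $(1+\theta\sigma x/m)/4$.
- Each *responsive* label $(\tau,d,v,\sigma)$, with $\tau\le H$, $v\in\mathcal A^d$ and $\sigma=\pm1$, has probability $1/(4HK)$.

Each kind has total probability $1/2$.

*States and policies.* An episode starts with a uniform context $i$. The state is $s_t=(i,h_{t-1},p_t)$, and $\pi_b(\cdot\mid s_t)=p_t$. For $t\le H$, the environment draws the reading $p_t$ from $\mu_t$, with one exception. If the label of $i$ is $(\tau,d,v,\sigma)$ and $t=\tau$, it uses the probabilities

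$$\mu_t(p)\big(1+\theta\sigma G_{t,p}^d(v)/b\big).$$

These are nonnegative by the step bound, and they sum to one by (8). For $t>H$, the reading is a fixed member of $\mathcal P$.

*Rewards.* Let $Y=\sigma$ for an inert label and $Y=\sigma\mathbf 1\{a_\tau^d=v\}$ for a responsive label. The reward is $Y$ at each time $H,\dots,T$, and zero earlier.

*Factorisation.* Put $z_t^d=(i,a_1^d,\dots,a_{t-1}^d)$. It updates deterministically by appending $a_t^d$, so (1) holds. Assign the reward to factor $1$ for an inert label, and to the named factor $d$ for a responsive label. Then (2) holds. The state space, abstractions, sub-transitions and policies depend on neither $\theta$ nor the labels.

*Value.* Under $\pi_e$, the actions are independent of the label. Responsive labels contribute zero on average, by symmetry in $\sigma$. Inert labels contribute $\theta x/(2m)$ per rewarded step. By the law of large numbers, $V_{\pi_e}\to\theta Lx/(2m)$ in probability as $M\to\infty$.

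*Law of one episode.* Given the responsive label $(\tau,d,v,\sigma)$, the history $h_H$ has probability

$$\mathbb P_0(h_H)\big(1+\theta\sigma G_{\tau,p_\tau}^d(v)/b\big).$$

This label gives $Y=y\in\{\pm1\}$ exactly when $\sigma=y$ and $v=a_\tau^d$. Averaging over all labels,

$$\begin{aligned}
\mathbb P_\theta(h_H,Y=y)&=\mathbb P_0(h_H)\left[\frac{1+\theta yx/m}{4}+\frac{HD+\theta y(F_H-x)/b}{4HK}\right]\\
&=\mathbb P_0(h_H)\left[\frac14+\frac D{4K}+\frac{\theta yF_H}{4m}\right].
\end{aligned}$$

By symmetry in $\sigma$, the marginal law of $h_H$ is $\mathbb P_0$. Hence $\mathbb P_\theta(h_H,Y=0)$ does not depend on $\theta$.

For $|e|\le c$ we have $(\sqrt{c+e}-\sqrt{c-e})^2\le2e^2/c$. Applying this with $c\ge1/4$ and $e=F_H/(4m)$, for both values of $y$, gives

$$\sum_{h_H,\,y}\Big(\sqrt{\mathbb P_{+}}-\sqrt{\mathbb P_{-}}\Big)^2\le\frac{\mathbb E_0F_H^2}{m^2}.$$

This squared Hellinger distance is subadditive over independent samples, and its square root bounds total variation. So $N$ independent copies are at total variation distance at most $(N\,\mathbb E_0F_H^2)^{1/2}/m$.

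*Testing.* Fix $N$ and let $M\to\infty$. With probability $1-o(1)$ the sampled contexts are distinct. Given distinct contexts, the pairs $(h_H,Y)$ are independent with law $\mathbb P_\theta$, and the later actions carry no information.

Suppose an estimator is accurate on every instance. Since $\varepsilon<Lx/(2m)$, its sign equals $\theta$ with probability at least $2/3-o(1)$ under each hypothesis. Therefore $(N\,\mathbb E_0F_H^2)^{1/2}/m\ge1/3$. ∎

### C.5 A Potential for Bounded Steps

Repeating one split multiplicatively would contract one moment of $F_t$, but the step bound could grow exponentially with $H$. We instead use a potential that is quadratic near zero and exponential at infinity, with a slowly changing local degree.

**Lemma 3.** *For all $A\ge1$ and $\eta>0$, there are $\beta\in(0,1]$ and $c>0$ such that the functions*

$$\Phi(x)=x^2\exp(|x|^\beta+c|x|),\qquad k(x)=2+\beta|x|^\beta+c|x|$$

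*satisfy, for all real $x$ and all $|y|\le A$,*

$$\Phi\big(x+xy/k(x)\big)\le\Phi(x)\big(\psi_{k(x)}(y)+\eta\big).$$

*Proof.* The case $x=0$ is trivial. Otherwise put $u=\beta|x|^\beta$, $u'=c|x|$, $k=2+u+u'$ and $\ell=|1+y/k|$. We must show that the ratio

$$\Gamma:=\frac{\Phi(x+xy/k)}{\Phi(x)}=\ell^2\exp\Big(u\,\frac{\ell^\beta-1}\beta+u'(\ell-1)\Big)$$

is at most $\ell^k+\eta$.

*Large $k$.* Since $(\ell^\beta-1)/\beta\le\ell-1$ and $\ell\le e^{\ell-1}$, we have $\Gamma\le e^{k(\ell-1)}$. For $k\ge A$ this equals $e^y$. As $k\to\infty$, $\psi_k(y)\to e^y$ uniformly on $[-A,A]$. So the claim holds whenever $k\ge k_0$, for some $k_0$ depending only on $A$ and $\eta$.

*Bounded $k$.* Suppose $k<k_0$, so that $(\ell,u)\in[0,1+A]\times[0,k_0]$. As $\beta\downarrow0$, the function $\ell^2\exp(u(\ell^\beta-1)/\beta)$ decreases to $\ell^{2+u}$. By Dini's theorem the convergence is uniform on this rectangle. Fix $\beta$ so that the difference is at most $\eta/2$.

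Since $u\le k_0$, we have $u'\le c(k_0/\beta)^{1/\beta}$. The expression $\Gamma-\ell^{2+u+u'}$ is uniformly continuous in $(\ell,u,u')$ on compact sets, and it is at most $\eta/2$ at $u'=0$. A small enough $c$ makes it at most $\eta$. ∎

### C.6 Proof of Theorem 3

Fix $\eta\in(0,1)$ and take the finite collection of splits from Lemma 1(b). Let $A\ge1$ bound $|G|$ and every $|G_p^d|$ across this collection. Take $\beta$ and $c$ from Lemma 3.

Define a scheme as follows. At time $t$, put $k=k(F_{t-1})$. Select a split from the collection with $\mathbb E\psi_k(G)\le e^{-R}+\eta$, and multiply its functions by $F_{t-1}/k$. Because $|x|/k(x)\le1/c$, the scheme has step bound $b=A/c$, whatever its length and starting point. Lemma 3 gives

$$\mathbb E_0[\Phi(F_t)\mid h_{t-1}]\le(e^{-R}+2\eta)\,\Phi(F_{t-1}).$$

Since $F_H^2\le\Phi(F_H)$, it follows that $\mathbb E_0F_H^2\le\Phi(x)(e^{-R}+2\eta)^H$.

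Set $L=\lceil\eta T\rceil$, $H=T-L+1$ and $x=4\varepsilon bK/\eta$. The starting point $x$ does not depend on $T$, so $x\le m=bHK$ for large $T$. Also $Lx/(2m)\ge2\varepsilon T/H>\varepsilon$. Lemma 2 now yields

$$\liminf_{T\to\infty}\frac{\log N_{\rm abs}(T,\varepsilon)}T\ge-(1-\eta)\log(e^{-R}+2\eta).$$

Letting $\eta\downarrow0$ gives the lower bound $R$. Together with Sections C.1 and C.2, and $N_{\rm exp}\le N_{\rm abs}\le N_{\rm imp}$, this proves the theorem. ∎

## Appendix D. Product Menus

*A split from a saddle point.* Let $\mathcal C$ be the convex hull of the vectors $(1/p(v))_v$ for $p\in\mathcal P_0$. It is compact, and

$$1+\chi=\min_q\max_{c\in\mathcal C}\sum_vq(v)^2c(v).$$

The objective is convex in $q$ and linear in $c$, so there is a saddle point $(q,c)$. Write $c=\sum_p\mu(p)/p$ with $\mu$ finitely supported. Optimality of $q$ means $q\propto1/c$, so $q(v)c(v)=1+\chi$ for every $v$. The functions $\zeta_p=(q/p-1)/\chi$ therefore satisfy

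$$\sum_p\mu(p)\zeta_p\equiv1,\qquad\mathbb E_p\zeta_p=0,\qquad\sum_p\mu(p)\,\mathbb E_p\zeta_p^2=1/\chi .$$

Let $Z\ge1$ be the maximum of $|\zeta_p(v)|$ over $v$ and the support of $\mu$. Draw $p\sim\mu$, use the menu member $p^{\otimes D}$, and set $G_p^d=(\zeta_p-1)/D$. This is a split, and

$$\xi:=1+G=\frac1D\sum_d\zeta_p(a^d)\quad\text{satisfies}\quad|\xi|\le Z,\quad\mathbb E\xi=0,\quad\mathbb E\xi^2=\frac1{D\chi}.$$

*Proof of Theorem 4(a).* For $p=\bigotimes_dp^d$, define

$$Q_p(a)=p(a)\Big(1+\sum_d\Big(\frac{q(a^d)}{p^d(a^d)}-1\Big)\Big).\tag{10}$$

Every marginal of $Q_p$ equals $q$, and $e^{\mathsf D_2(Q_p\|p)}=1+\sum_d\chi^2(q\|p^d)\le1+D\chi$. Conversely, scaling the split by $D\chi/(1+D\chi)$ gives $\mathbb E(1+G)^2=1/(1+D\chi)$. By Lemma 1(a), $e^{R_2}=1+D\chi$.

Let $j=D/Z^2$. Given $p$, Hoeffding's lemma bounds $\mathbb Ee^{\pm j\xi}$ by $e^{j^2Z^2/(2D)}$. Hence

$$\mathbb Ee^{j(|\xi|-1)}\le2e^{-D/(2Z^2)}.$$

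If $2\le k\le j$, use the split as it is, and note that $|\xi|^k\le\xi^2+e^{j(|\xi|-1)}$. If $k>j$, scale it by $j/k$, and note that

$$\big|1+\tfrac jk(\xi-1)\big|^k\le\big(1+\tfrac jk(|\xi|-1)\big)^k\le e^{j(|\xi|-1)}.$$

In both cases Lemma 1(a) gives $e^{-R_\alpha}\le1/(D\chi)+2e^{-D/(2Z^2)}$. Take the supremum over $\alpha$. ∎

*Proof of Theorem 4(b).* For the upper bound, apply Theorem 2 with $\alpha=2$ and the anchor (10). Here $\Lambda=\max\{\kappa,1+D\chi\}$ and $B_d^2\le2\kappa$. So $B\le\sqrt{2\kappa D}$ and $w=O(D^{T/2})$.

For the lower bound, take $H=T$ and $x=1$, and at time $t$ multiply the split by $F_{t-1}$. Then $F_T$ is a product of $T$ independent copies of $\xi$, so $\mathbb E_0F_T^2=(D\chi)^{-T}$. Every $|G_{t,p}^d|$ is at most $2Z^T/D$. By the condition on $\varepsilon$, we may use the step bound $b=1/(4\varepsilon TD|\mathcal A_0|)$. This gives $m=1/(4\varepsilon)\ge1$ and $Lx/(2m)=2\varepsilon$, and Lemma 2 completes the proof. ∎

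*The binary example.* By symmetry, $q$ is uniform and $\mu$ is uniform on the two extreme propensities. Thus $\chi=4\delta^2/(1-4\delta^2)$ and $Z=(1+2\delta)/(2\delta)\le3/(4\delta)$.

If $D\delta^2\le1/4$, then

$$e^R\le1+\frac1{1-4\delta^2}\le\frac2{1-2\delta}=\kappa.$$

If $D\delta^2\ge4$, then

$$e^{-R}\le\frac1{16}+2e^{-32/9}<\frac14\le\frac1\kappa.$$

For the first row of the table, treat $\mathcal A$ as one factor, so that $\kappa=4^D$. A common point mass is a matched family, which gives $R\le\log\kappa$. Theorem 3 then gives the base $4^D$.
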